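\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{defi}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathsf{C}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\off}{\operatorname{off}}
\newcommand{\di}{d_{\mathrm{ind}}}
\newcommand{\ds}{d_{\mathrm{sum}}}

\begin{document}
\title{On the Secrecy Capacity Region of the Non-Degraded Gaussian
Multiple-Access Channel with a Sufficiently Noisy Eavesdropper}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the real, single-antenna, $K$-user Gaussian multiple-access channel
(MAC) with an external eavesdropper. For almost all gains, structured codes are
known to outperform Gaussian codebooks at high power. We prove that Gaussian
codebooks with time sharing and power control are nevertheless exactly optimal
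on an open set of non-degraded channels. Suppose that the users' ratios of
eavesdropper gain to receiver gain have distinct magnitudes, and that the
eavesdropper's noise variance exceeds a finite threshold, which depends on the
gains and the power constraints. Under a total power constraint, or any finite
family of linear power constraints with positive coefficients, we determine the
entire secrecy capacity region for every $K$. Under individual power
constraints we determine the entire region for $K=2$. For larger $K$ we
determine every weighted sum capacity whose weights have bounded ratios, with a
threshold that also depends on the bound. For two users with individual
constraints, opposite non-zero ratios are the only exception: there Gaussian
codebooks remain suboptimal however noisy the eavesdropper becomes. The
converse rests on a dimension-free stability estimate for Cram\'er's theorem on
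sums of independent random vectors.
\end{abstract}

\section{Introduction}
Wyner's wiretap channel \cite{wyner} has a simple solution in the Gaussian
case, where a randomly binned Gaussian codebook is optimal \cite{lh}. Tekin and
Yener \cite{ty1,ty2} introduced the version with several independent
transmitters. They gave an inner bound based on Gaussian codebooks, and found
the secrecy sum capacity when the eavesdropper is degraded.

Bagherikaram, Motahari and Khandani \cite{bmk} extended the degraded sum
capacity to multiple antennas, and showed that the non-degraded channel behaves
differently. With single antennas, Gaussian codebooks give zero secure degrees
of freedom, whereas integer constellations give $(K-1)/K$ for almost all gains.
He and Yener \cite{hy} had exhibited such a gain from structure for two users.
Xie and Ulukus \cite{xu} later found the exact value, $K(K-1)/(K(K-1)+1)$, for
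almost all gains.

At finite power, the literature on the non-degraded channel provides inner and
outer bounds and approximations \cite{eu,tang,bsp,fw}. We know of no published
determination of its secrecy capacity region in a fully connected case where
that region has non-empty interior. The two halves of \cite{bmk} thus leave a
basic question: is degradedness needed for Gaussian codebooks to be optimal?

Two obstacles stand in the way of a converse. It must fail at high power, so it
cannot come from an extremal inequality valid for all parameters. Moreover,
non-Gaussian features of independent inputs, such as third cumulants, can
cancel at the receiver and survive at the eavesdropper. Gaussian inputs
therefore need not be best for given covariances.

We show that degradedness is not needed. Assume that the gain ratios have
distinct magnitudes and that the eavesdropper's noise exceeds a finite
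threshold. Then Gaussian codebooks achieve:
\begin{itemize}
\item the entire $K$-user region under linear power constraints with positive
coefficients, such as a total power constraint (Theorem~\ref{region}(a));
\item under individual constraints, every $K$-user weighted sum capacity whose
weights have ratios within a fixed bound, and in particular the sum capacity
(Theorem~\ref{region}(b), Corollary~\ref{tdma});
\item under individual constraints, the entire two-user region
(Theorem~\ref{two}, which also settles whether they are optimal when the
magnitudes are equal).
\end{itemize}
These are exact equalities at each noise level above the threshold. The
threshold produced by our proof is very large, and we do not optimize it.

The converse works directly with $n$-letter inputs. Conditioning a maximizer on
an auxiliary variable shows that it obeys a dimension-free concentration
inequality. This step is in the spirit of wringing \cite{ahl} and of the
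extremizer arguments in \cite{gn}. We then prove that any non-Gaussianity which
cancels in the sum of such inputs fades faster than the square of the
eavesdropper's signal-to-noise ratio (Lemma~\ref{cramer}). Arranging the
cancellation costs rate of the order of that square, so it never pays.

Cram\'er's theorem in relative entropy was studied in one dimension in
\cite{bcg}. Our estimate uses the F\"ollmer process \cite{lehec}, which was
applied to other stability questions in \cite{els,em}. The use of transport
inequalities in Gaussian network converses comes from \cite{pw}, and the
Hermite perturbation in Section~IV-B from \cite{az}.

Section II gives the model. Section III treats $K$ users under general linear
power constraints, and Section IV treats individual constraints. Section V
concludes, and the appendices contain the converse proofs.

\section{Preliminaries}
Let user $k$ have gain $h_k\ne0$ to the receiver and gain $h_{k,e}$ to the
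eavesdropper, and let $K\ge2$. After rescaling, the channel is
\begin{equation}
Y=\sum_{k=1}^K X_k+N,\qquad Z=\sqrt s\sum_{k=1}^K g_kX_k+N',
\end{equation}
where $N,N'$ are standard Gaussian, $s>0$, $|g_k|\le1$, and $g_k$ is
proportional to $h_{k,e}/h_k$. Increasing the eavesdropper's noise decreases
$s$ and leaves $g$ fixed. The channel is degraded only if all $g_k$ are equal.
Put
\[
\beta_k=g_k^2,\qquad \omega=\min_{k\ne l}(\beta_k-\beta_l)^2 .
\]

A code of length $n$ has independent uniform messages $W_k$ of rates $R_k$,
independent stochastic encoders producing $X_k\in\mathbb R^n$, and a decoder
that observes $Y$. The power vector $(\E|X_k|^2/n)_k$ must lie in a bounded set
\[
\mathcal P=\Big\{p\in\mathbb R_+^K:\ \sum_k a_{ik}p_k\le1
\text{ for each of finitely many } i\Big\},\qquad a_{ik}\ge0 .
\]
We call $\mathcal P$ \emph{coupled} if all $a_{ik}>0$. An example is the total
transmit power constraint $\sum_kp_k/h_k^2\le P$. \emph{Individual} constraints
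are $p_k\le P_k$, with $P_k>0$. The secrecy capacity region $\mathcal C$ is the
closure of the set of rates for which the error probability and
$\frac1nI(W_1,\dots,W_K;Z)$ can both tend to zero.

For a set $S$ of users let $Y_S=\sum_{k\in S}X_k+N$. Giving the other inputs to
the receiver and applying Fano's inequality yields
\begin{equation}\label{fano}
n\sum_{k\in S}R_k\le I(W_S;Y_S)-I(W_S;Z)+o(n).
\end{equation}

Logarithms are natural, $\C(x)=\frac12\log(1+x)$ and $[j]=\{1,\dots,j\}$. For
powers and covariance matrices we write $p_S=\sum_{k\in S}p_k$ and
$Q_S=\sum_{k\in S}Q_k$, and we put $|p|=p_{[K]}$. The symbol $N_u$ denotes a
fresh independent vector with law $\gamma_u=\mathcal N(0,uI)$. We write $X^G$
for a Gaussian vector with the mean and covariance of $X$, and
\[
D(X)=D(X\|X^G)=h(X^G)-h(X).
\]
By data processing, $D$ does not increase under linear maps or the addition of
independent Gaussian noise, and it is subadditive on independent sums.

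Let $\mathcal W$ be the quadratic Wasserstein distance. If $\pi$ is Gaussian
with non-singular covariance at most $vI$, then for every law $\mu$,
\begin{align}
\mathcal W^2(\mu,\pi)&\le2vD(\mu\|\pi),\label{tal}\\
D(\mu*\gamma_u\|\pi*\gamma_u)&\le\frac{v}{v+u}D(\mu\|\pi).\label{lsi}
\end{align}
The first is Talagrand's inequality \cite{tal}. The second is the logarithmic
Sobolev inequality \cite{gross} integrated along the heat flow. For arbitrary
laws $\mu,\nu,\pi$ we also use the shifted chain rule \cite{ac}:
\begin{equation}\label{shift}
D(\mu*\gamma_a\|\pi*\gamma_a)\le D(\nu\|\pi)+\frac{\mathcal W^2(\mu,\nu)}{2a}.
\end{equation}
To verify it, couple $U\sim\mu$ and $U'\sim\nu$ optimally and take
$U''\sim\pi$. Then compare $(U',U+N_a)$ with $(U'',U''+N_a)$ by the chain rule
and convexity. Finally, for fixed $n$, the entropy $h(U+N_1)$ is continuous
under mean-square convergence of $U$ \cite{pw}.

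\section{Secrecy Capacity Region of the $K$-User Channel}
\subsection{Achievable Region}
The following is the standard binning bound; see \cite{ty2,ya}.

\begin{lem}\label{ach}
Let the scalar inputs be independent given a finite time-sharing variable $T$,
with power vector in $\mathcal P$. If the numbers
$R_k=I(X_k;Y|X_{k+1},\dots,X_K,T)-I(X_k;Z|X_1,\dots,X_{k-1},T)$ are all
non-negative, then $R\in\mathcal C$.
\end{lem}
\begin{IEEEproof}
Give user $k$ a random codebook whose rate is $1-\epsilon$ times the first
term, divided into bins whose rate is $1-\epsilon$ times the second. The
receiver decodes all codewords, and so could the eavesdropper if it knew the
messages. The second terms sum to $I(X_{[K]};Z|T)$. Over a block, the leakage
$I(X_{[K]};Z)-I(X_{[K]};Z|W_{[K]})$ is therefore at most $O(\epsilon n)+o(n)$.
\end{IEEEproof}

\begin{defi}
A \emph{schedule} is a finitely supported random vector $p\in\mathbb R_+^K$
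with $\E p\in\mathcal P$ and $s(1+|p|)\le1$. The region $\mathcal G$ is the
closure of the union, over all schedules, of the sets of $R\ge0$ such that
\begin{equation}\label{G}
\sum_{k\in S}R_k\le\E\left[\C(p_S)-
\C\left(\frac{s\sum_{k\in S}\beta_kp_k}{1+s\sum_{k\notin S}\beta_kp_k}\right)\right]
\quad\text{for all }S\subseteq[K].
\end{equation}
\end{defi}

Adding a user $k$ to $S$ raises the right side of \eqref{G} by
\[
\E\left[\C\left(\frac{p_k}{1+p_S}\right)-
\C\left(\frac{s\beta_kp_k}{1+s\sum_{l\notin S\cup\{k\}}\beta_lp_l}\right)\right].
\]
This is non-negative and decreases with $S$, so \eqref{G} is a polymatroid. Its
dominant vertices are the points of Lemma~\ref{ach} for Gaussian inputs and the
$K!$ orderings of the users. Hence $\mathcal G\subseteq\mathcal C$. Mixing
schedules shows that $\mathcal G$ is convex.

\subsection{Converse}
Order and scale a weight vector so that $1=w_1\ge\dots\ge w_K\ge w_{K+1}=0$. Put
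$c_j=w_j-w_{j+1}$, so that $\sum_jc_j=1$. The maximum of $w\cdot R$ over
\eqref{G} is $\E f(p)$, where
\begin{equation}\label{f}
f(p)=\sum_{j=1}^Kc_j\Big[\C(p_{[j]})+\C\Big(s\sum_{k>j}\beta_kp_k\Big)\Big]
-\C\Big(s\sum_k\beta_kp_k\Big).
\end{equation}
For a vector $\lambda$ of power prices, define
\[
\mu=\sup_{p\ge0}\,[f(p)-\lambda\cdot p]\ge0,\qquad
\varphi(p)=\mu+\lambda\cdot p-f(p)\ge0 .
\]

\begin{thm}\label{ext}
Let $\omega>0$ and $0<\lambda_0\le1$. There is $s_0(K,\omega,\lambda_0)>0$ such
that the following holds for all $s\le s_0$, all $w$ as above, all $\lambda$
with $\min_k\lambda_k\ge\lambda_0$, and all $n$. If the pairs $(V_k,X_k)$ are
independent, with $V_k$ finite and $X_k\in\mathbb R^n$ square integrable, then
\[
\Phi:=\sum_jc_j\big[I(V_{[j]};Y_{[j]})-I(V_{[j]};Z)\big]
-\sum_k\lambda_k\E|X_k-\E X_k|^2\le n\mu .
\]
\end{thm}
\begin{IEEEproof}
See Appendix B, which uses the estimates of Appendix A.
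\end{IEEEproof}

\begin{thm}\label{region}
Let $|g_1|,\dots,|g_K|$ be distinct.

(a) If $\mathcal P$ is coupled, there is $s_0(K,\omega,\mathcal P)>0$ such that
$\mathcal C=\mathcal G$ for all $s\le s_0$.

(b) For any $\mathcal P$ and $0<\eta\le1$, there is
$s_0(K,\omega,\mathcal P,\eta)>0$ such that
$\max_{\mathcal C}w\cdot R=\max_{\mathcal G}w\cdot R$ for all $s\le s_0$ and
all $w\ge0$ with $\min_kw_k\ge\eta\max_kw_k$.
\end{thm}
\begin{IEEEproof}
Fix $w$, ordered and scaled as above. Let $f^*$ be the supremum of $\E f(p)$
over all finitely supported $p\ge0$ with $\E p\in\mathcal P$. This is a linear
program in the law of $p$, and $p=0$ is strictly feasible. Lagrange duality
gives $\nu_i\ge0$ such that $f^*=\mu+\sum_i\nu_i$ for the prices
$\lambda_k=\sum_i\nu_ia_{ik}$.

We first bound the prices from below. The function
$f_0(p)=\sum_jc_j\C(p_{[j]})$ is concave, and $f_0-s|p|/2\le f\le f_0$. Let
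$p^*$ maximize $f_0$ on $\mathcal P$, let $\bar P=\max_{\mathcal P}|p|$, and
let $\mathbf e_k$ be the $k$th unit vector. Then
$f(p^*+\mathbf e_k)\le f^*+\lambda_k\le f_0(p^*)+\lambda_k$, so
\[
\lambda_k\ge\frac{w_k}{2(2+\bar P)}-\frac{s(1+\bar P)}2 .
\]
In case (b) this bounds every price. In case (a) it bounds $\lambda_1$, and
$\lambda_k\ge\lambda_1\min_i(a_{ik}/a_{i1})$. In both cases, for small $s$, all
prices exceed some $\lambda_0>0$ that does not depend on $w$ or $s$.

Multiply \eqref{fano} for $S=[j]$ by $c_j$, sum over $j$, and apply
Theorem~\ref{ext} with $V_k=W_k$. This gives $w\cdot R\le\mu+\sum_i\nu_i=f^*$ on
$\mathcal C$.

It remains to approach $f^*$ by schedules. Choose $B\ge\bar P$ so that
$\lambda_0x\ge2\C(x)$ for $x\ge B$. Since $f(p)\le\C(|p|)$, we have
$f(p)\le\varphi(p)$ whenever $|p|>B$. Replacing a feasible $p$ by $0$ on this
event therefore lowers $\E f(p)$ by at most $\E\varphi(p)\le f^*-\E f(p)$. So
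the restriction $|p|\le B$ does not change $f^*$, and it makes $p$ a schedule
once $s(1+B)\le1$.

This proves (b). It also proves (a), because $\mathcal G$ is closed, convex and
closed under lowering rates, and is therefore determined by the maxima of
$w\cdot R$ for $w\ge0$.
\end{IEEEproof}

Some dependence of $s_0$ on $\mathcal P$ is necessary. For fixed $s$ and almost
all $g$, the sum rate of $\mathcal G$ stays bounded as the powers grow, while
that of $\mathcal C$ does not \cite{bmk,xu}.

\section{Individual Power Constraints}
Throughout this section the constraints are $p_k\le P_k$.

\begin{coro}\label{tdma}
If the $|g_k|$ are distinct and $s$ is small enough, the secrecy sum capacity
is
\[
\max_{\tau\ge0,\ \sum_k\tau_k\le1}\ \sum_{k=1}^K\tau_k
\left[\C\left(\frac{P_k}{\tau_k}\right)-\C\left(\frac{s\beta_kP_k}{\tau_k}\right)\right].
\]
\end{coro}
\begin{IEEEproof}
Time division achieves this rate \cite{lh}. For the converse take all $w_k=1$.
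Concavity of $\C$ gives
$f(p)\le\sum_k\frac{p_k}{|p|}[\C(|p|)-\C(s\beta_k|p|)]$, with $0/0=0$. Each
bracket is concave and increasing in $|p|$. Apply Jensen's inequality with
$\tau_k=\E[p_k/|p|]$, and then Theorem~\ref{region}(b).
\end{IEEEproof}

A user of zero weight acts as a helper. Its power price can be of order $s^2$,
so Theorem~\ref{ext} does not apply. The next lemma covers one user with an
arbitrary helper.

\begin{lem}\label{helper}
Let $X,X'\in\mathbb R^n$ be independent and centered, with $\E|X|^2\le nP$ and
$\E|X'|^2\le nP'$, where $P>0$. If $0\le\alpha\le P/(20(1+P)^2)$, then
\[
I(X;X+N_1)-I(X;\sqrt\alpha X+X'+N_1)\le
n\left[\C(P)-\C\left(\frac{\alpha P}{1+P'}\right)\right].
\]
\end{lem}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

\begin{thm}\label{two}
Let $K=2$, with individual constraints.

(a) Unless $g_1=-g_2\ne0$, there is $s_0(g,P_1,P_2)>0$ such that
$\mathcal C=\mathcal G$ for all $s\le s_0$.

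(b) If $g_1=-g_2\ne0$, then for every $s<1/(1+P_1+P_2)$ the secrecy sum
capacity exceeds the largest sum rate in $\mathcal G$.
\end{thm}

\subsection{Non-Opposite Gain Ratios: Proof of Theorem~\ref{two}(a)}
Suppose that all users in $S$ have the same $g_k$, and let
$X=\sum_{k\in S}X_k$. For $s\le1$ the channel from $X$ to $Z$ is a degraded
version of the channel from $X$ to $Y_S$. The right side of \eqref{fano} is then
at most $I(X;Y_S)-I(X;Z)+o(n)$. Center the inputs and apply Lemma~\ref{helper}.
For small $s$, it shows that $\mathcal C$ obeys inequality \eqref{G} for this
$S$ and the constant schedule $p=(P_1,P_2)$. If $g_1=g_2$, this covers every $S$
and we are done.

Now let $|g_1|\ne|g_2|$. By symmetry it suffices to consider $w=(1,t)$ with
$0\le t\le1$. Theorem~\ref{region}(b) covers $t\ge1/2$. At $t=1/2$, the function
$f_0$ is strongly concave with positive partial derivatives on
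$\{|p|\le B\}$. So $f$ is concave and increasing there for small $s$, and the
constant schedule is optimal. Its vertex
\[
R^*=\left(\C(P_1)-\C\Big(\frac{s\beta_1P_1}{1+s\beta_2P_2}\Big),\
\C\Big(\frac{P_2}{1+P_1}\Big)-\C(s\beta_2P_2)\right)
\]
therefore maximizes $R_1+R_2/2$ on $\mathcal C$. By the first paragraph with
$S=\{1\}$, it also maximizes $R_1$. Hence it maximizes $R_1+tR_2$ for all
$t\le1/2$. \hfill$\blacksquare$

\subsection{Opposite Gain Ratios: Proof of Theorem~\ref{two}(b)}
Here $\beta_1=\beta_2$. By concavity, the largest sum rate in $\mathcal G$ is
$\C(P_1+P_2)-\C(s\beta_1(P_1+P_2))$.

Give $X_k$ the density $1+\epsilon\phi_k$ with respect to $\gamma_{P_k}$, where
$\phi_k$ is bounded, odd and orthogonal to $x$. Means and variances do not
change. For $U=a_1X_1+a_2X_2+N$,
\[
D(U)=\tfrac12\epsilon^2\,\E\big(\E[\phi_1(X_1)+\phi_2(X_2)|U]\big)^2+O(\epsilon^3),
\]
where the expectations refer to Gaussian inputs. For the polynomials
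$\phi_k(x)=(-1)^{k+1}(x^3-3P_kx)/P_k^3$, the conditional expectation equals
$(a_1^3-a_2^3)(U^3-3vU)/v^3$, with $v=\E U^2$. It vanishes for $U=Y$ but not for
$U=Z$.

Approximate these polynomials in $L^2$ by bounded odd functions orthogonal to
$x$. We obtain $D(Z)>D(Y)$ for small $\epsilon$. The two rates in
Lemma~\ref{ach} are positive at $\epsilon=0$ and remain so, and their sum
increases by $D(Z)-D(Y)$. \hfill$\blacksquare$

\section{Conclusion}
For distinct magnitudes of the gain ratios and a sufficiently noisy
eavesdropper, Gaussian codebooks achieve the secrecy capacity region of the
single-antenna Gaussian MAC. This holds for every $K$ under coupled power
constraints, and for $K=2$ under individual constraints. For $K\ge3$ under
individual constraints we have not determined the whole region, since
Theorem~\ref{region}(b) omits weight vectors with very small entries. The best
noise threshold and the capacity for opposite ratios also remain open.

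\appendix
\subsection{A Dimension-Free Form of Cram\'er's Theorem}
We write $\|U\|=(\E|U|^2)^{1/2}$ for random vectors, and $\|\cdot\|_F$ for the
Frobenius norm of a matrix.

\begin{defi}
A centered random vector $X$ is \emph{$L$-regular} if
$\|\E[X|T]\|^2\le L\,I(X;T)$ for every $T$ jointly distributed with $X$.
\end{defi}

We use four properties of this notion.
\begin{itemize}
\item $N_u$ is $2u$-regular, by \eqref{tal}.
\item A linear map of operator norm $a$ multiplies $L$ by at most $a^2$.
\item If $X,X'$ are independent and regular with constants $L,L'$, then $X+X'$
is $(L+L')$-regular. Indeed, we may take $T$ to depend on $(X,X')$ only through
the sum. Then $I(X;T)+I(X';T)\le I(X+X';T)$, and Cauchy--Schwarz applies.
\item $\Cov X\preceq\frac L2I$. For a unit vector $z$, take
$T=\epsilon\langle z,X\rangle+N$ and put $q=\E\langle z,X\rangle^2$. Linear
estimation gives $\epsilon^2q^2/(1+\epsilon^2q)\le L\epsilon^2q/2$. Now let
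$\epsilon\to0$.
\end{itemize}

Let $\xi$ be the sum of a centered, finitely supported vector and an
independent centered, non-degenerate Gaussian vector. Let $b_t$ be an
independent standard Brownian bridge. The F\"ollmer process of $\xi$ is
$B_t=t\xi+b_t$, with natural filtration $\mathcal F_t$. Its drift, and the
Jacobian of the drift as a function of $B_t$, are
\begin{equation}\label{drift}
v_t=\frac{\E[\xi|B_t]-B_t}{1-t},\qquad
\Gamma_t=\frac{\Cov(\xi|B_t)-(1-t)I}{(1-t)^2}.
\end{equation}
Put $J(t)=\|v_t\|^2$, $e(t)=D(B_t\|\gamma_t)$ and $d=e(1)$. We use the
following standard facts \cite{lehec,els}. Given $B_t$, the past is a Brownian
bridge independent of $\xi$. The drift is a martingale with $v_0=0$, and
\begin{equation}\label{foll}
J(t)=\int_0^t\E\|\Gamma_u\|_F^2\,du,\qquad e(t)=\frac12\int_0^tJ(u)\,du .
\end{equation}
In particular $J$ is non-decreasing and $J(t)\le2d/(1-t)$.

\begin{lem}\label{decomp}
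Let $\xi$ be $L$-regular, let $0<r<t<1-r$, and put
$\kappa^2=r/((1-r)t(1-t))$. Then $v_r=y+\E[z|B_r]$ for random vectors $y,z$
satisfying
\begin{equation}\label{three}
\|y\|^2\le\Big(\frac L2+\frac t{1-t}\Big)rJ(r+t),\qquad
\|z\|^2\le\kappa^2J(t),\qquad
\Big\|z-\frac{\E[\Gamma_t|\xi]\,b_r}{1-r}\Big\|^2\le\kappa^4J(t).
\end{equation}
Consequently, for $r\le1/20$,
\begin{equation}\label{quad}
J(r)\le4(L+9)\,r\,d,\qquad e(r)\le(L+9)\,r^2d .
\end{equation}
\end{lem}
\begin{IEEEproof}
Let $B'=B_{r+t}-B_r$. The pair $(\xi,B')$ has the law of $(\xi,B_t)$. Put
$v'=(\E[\xi|B']-B')/(1-t)$ and
\[
y=\E[v'|B_r],\qquad z=\E[v_t-v'|\xi,b_r].
\]
The martingale property gives $v_r=y+\E[z|B_r]$.

To bound $y$, draw $\hat\xi$ from the conditional law of $\xi$ given $B'$,
conditionally independently of $B_r$. The vector $\zeta=(\hat\xi-B')/(1-t)$ has
the law of $\xi+N_{t/(1-t)}$, so it is $(L+\frac{2t}{1-t})$-regular. Also
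$\E[\zeta|B_r]=y$, and
\[
I(\zeta;B_r)\le I(B';B_r)\le D(B_r,B'\|\gamma_r\otimes\gamma_t)-e(t)
=e(r+t)-e(t)\le\tfrac r2J(r+t).
\]
This proves the first bound.

Given $\xi$, we have $v_t=H(G)$ and $v'=H(G')$ for the same function
$H=H_\xi$, where
\[
G=\frac{b_t}{\sqrt{t(1-t)}},\qquad G'=\frac{b_{r+t}-b_r}{\sqrt{t(1-t)}},\qquad
G_0=\frac{b_r}{\sqrt{r(1-r)}}
\]
are standard Gaussian. The correlation coefficients of $G$ and $G'$ with $G_0$
are $\rho=(1-t)\kappa$ and $\rho'=-t\kappa$. Let $H^{(m)}$ be the Hermite
component of $H$ of degree $m$. Mehler's formula gives the orthogonal expansion
\[
z=\sum_{m\ge1}(\rho^m-\rho'^m)H^{(m)}(G_0).
\]
The coefficients are at most $\kappa$ in absolute value, and at most $\kappa^2$
for $m\ge2$. Gaussian integration by parts gives
$H^{(1)}(G_0)=\sqrt{t(1-t)}\,\E[\Gamma_t|\xi]G_0$. The term $m=1$ is therefore
$\E[\Gamma_t|\xi]b_r/(1-r)$, and the other two bounds follow.

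Finally take $t=1/3$ and $r\le1/20$. Then $\kappa^2\le90r/19$ and
$J(r+t)\le120d/37$, so
\[
J(r)\le2\|y\|^2+2\|z\|^2\le\Big(L+1+\frac{180}{19}\Big)\frac{120}{37}\,rd
\le4(L+9)rd .
\]
Integration gives the bound on $e(r)$.
\end{IEEEproof}

The next lemma makes the constant in this quadratic decay arbitrarily small, at
the price of a term that involves only the sum.

\begin{lem}\label{cramer}
Let $X_1,\dots,X_K\in\mathbb R^n$ be independent, centered and finitely
supported. Let $\sigma\ge1$, and suppose that the independent vectors
$A_k=X_k+N_{\sigma^2}$ are $L$-regular. Put $A=\sum_kA_k$,
$\di=\sum_kD(A_k)$ and $\ds=D(A)$. For every $\delta>0$ there are $u_0$ and $M$,
depending only on $\delta,K,L$, such that
\[
D(X_k+N_u)\le u^{-2}(\delta\,\di+M\ds)\qquad\text{for all }k\text{ and all }u\ge u_0 .
\]
\end{lem}
\begin{IEEEproof}
Here $\lesssim$ hides constants depending only on $K$ and $L$. The covariance
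$\Sigma_l$ of $A_l$ satisfies $\sigma^2I\preceq\Sigma_l\preceq\frac L2I$. Take
$\xi=\Sigma_k^{-1/2}A_k$. It is $L$-regular, and $d=D(A_k)\le\di$.

Let $\psi(x)=x^2$ for $|x|\le1$ and $\psi(x)=2|x|-1$ otherwise. Since $\psi$ is
convex, $\Psi=\tr\psi$ is convex on symmetric matrices.

\emph{1) The sum controls $\Gamma_t$.} We claim that
\begin{equation}\label{psi}
\E\Psi(\Gamma_t)\lesssim\ds+t\,\di,\qquad 0<t\le\tfrac12 .
\end{equation}
Compare the true laws with the model in which every $A_l$ is replaced by
$A_l^G$. Write $D(U|U')$ for the averaged divergence between the true and model
conditional laws. Data processing gives $D(\xi|A)\le\di$. In the model, $\xi$
given $A$ is Gaussian with covariance at most $I$. Since $B_t/t$ is $\xi$ plus
noise of variance $(1-t)/t$, inequality \eqref{lsi} gives $D(B_t|A)\le t\,\di$.
By the chain rule,
\[
D(A|B_t)\le\ds+t\,\di .
\]

The model covariance of $A$ given $B_t$ is
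$\Lambda=(1-t)\Sigma_k+\sum_{l\ne k}\Sigma_l$. The other summands are
independent of $(\xi,B_t)$. By \eqref{drift}, the true conditional covariance is
therefore $\Lambda+(1-t)^2\Sigma_k^{1/2}\Gamma_t\Sigma_k^{1/2}$. Let $x_i$ be
the eigenvalues of
$(1-t)^2\Lambda^{-1/2}\Sigma_k^{1/2}\Gamma_t\Sigma_k^{1/2}\Lambda^{-1/2}$. The
Gaussian maximum entropy bound yields
\[
D(A|B_t)\ge\tfrac12\E\sum_i[x_i-\log(1+x_i)]\ge\tfrac18\E\sum_i\psi(x_i).
\]
The singular values of $\Gamma_t$ are at most a constant times the
correspondingly ordered $|x_i|$, and $\psi(ax)\le a^2\psi(x)$ for $a\ge1$. This
proves \eqref{psi}.

\emph{2) Averaging over scales.} Inequality \eqref{psi} controls large
eigenvalues only to the first power. We obtain a bound on squares by averaging
over well separated times.

For $t<t'\le1/2$, estimate $\xi$ by $B_t+\frac{1-t}{t'-t}(B_{t'}-B_t)$. The
error is independent of $\mathcal F_t$ and has covariance
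$\frac{(1-t)(1-t')}{t'-t}I$. This matrix thus bounds
$\E[\Cov(\xi|B_{t'})|\mathcal F_t]$ from above. By \eqref{drift}, the matrix
$\Theta=\E[\Gamma_{t'}|\mathcal F_t]$ satisfies
$-2I\preceq\Theta\preceq I/(t'-t)$.

If $x\ge0$, $0\le y\le a$ and $a\ge1$, then $xy\le a\psi(x)+\psi(y)$. Apply this
to singular values, and use von Neumann's trace inequality and the convexity of
$\Psi$:
\begin{equation}\label{cross}
\E\tr(\Gamma_t\Gamma_{t'})=\E\tr(\Gamma_t\Theta)
\le\frac{\E\Psi(\Gamma_t)}{t'-t}+\E\Psi(\Gamma_{t'}).
\end{equation}

Fix an integer $m\ge1$ and put $\tau=4^{-m}/(80m)$. By \eqref{foll} and
\eqref{quad}, for $j=1,\dots,m$ there is $t_j\in[4^j\tau,2\cdot4^j\tau]$ with
$\E\|\Gamma_{t_j}\|_F^2\lesssim\di$. We have $t_j\le1/(40m)$, and
$t_j-t_i\ge t_j/2$ for $i<j$. So \eqref{psi} and \eqref{cross} give
\[
\E\tr(\Gamma_{t_i}\Gamma_{t_j})\lesssim\ds/\tau+(4^{i-j}+1/m)\,\di,\qquad i<j.
\]
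Hence $\bar\Gamma=\frac1m\sum_j\Gamma_{t_j}$ satisfies
\begin{equation}\label{bar}
\E\|\bar\Gamma\|_F^2\lesssim\di/m+\ds/\tau .
\end{equation}

\emph{3) Decay of the drift.} Let $r\le\tau/m$, and average the decomposition of
Lemma~\ref{decomp} over $t=t_1,\dots,t_m$. By \eqref{three} and \eqref{quad},
each $y$ has $\|y\|^2\lesssim rt_j\di\le r\di/m$. Each remainder in the third
bound of \eqref{three} has squared norm $\lesssim r^2\di/t_j\le r\di/m$.

The main terms average to $\E[\bar\Gamma|\xi]b_r/(1-r)$. Since $b_r$ is
independent of $\xi$, this vector has squared norm at most
$\frac r{1-r}\E\|\bar\Gamma\|_F^2$. With \eqref{bar} we obtain
\[
J(r)\lesssim r(\di/m+\ds/\tau),\qquad e(r)\lesssim r^2(\di/m+\ds/\tau).
\]

Finally take $r=L/(2u)$. The vector $\Sigma_k^{1/2}B_r/r$ is $X_k$ plus
independent Gaussian noise of covariance
$\sigma^2I+\frac{1-r}r\Sigma_k\preceq uI$. So $D(X_k+N_u)\le e(r)$. Choose $m$
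large in terms of $\delta$, and then $u_0=Lm/(2\tau)$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{ext}}
In this proof $\lesssim$ hides constants depending only on
$K,\omega,\lambda_0$, and $s$ is small in terms of the same parameters.

\emph{1) Reduction to regular inputs.} By quantization and continuity we may
assume that each $X_k$ has finite support. With all alphabets fixed, $\Phi$ is
continuous on a compact product of simplices. It suffices to bound it at a
maximizer.

Let $T$ be the output of any channel with input $X_k$. Given $T$, the pairs are
still independent and have the same alphabets. For $U=Y_{[j]}$ or $U=Z$, and
$V=V_{[j]}$,
\[
|I(V;U)-I(V;U|T)|=|I(T;V)-I(T;V|U)|\le I(T;X_k).
\]
Write $\Phi_T$ for the value of $\Phi$ under the conditional law. By the law of
total variance,
\[
\Phi\le\E\Phi_T+2I(T;X_k)-\lambda_k\|\E[X_k|T]-\E X_k\|^2 .
\]
At a maximizer $\Phi_T\le\Phi$. After centering, which does not change $\Phi$,
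every $X_k$ is therefore $(2/\lambda_0)$-regular. In particular
$Q_k=\Cov X_k\preceq I/\lambda_0$.

\emph{2) The deficit.} Let $F(Q)$ be \eqref{f} with $Q_k$ in place of $p_k$ and
$\frac12\log\det(I+\cdot)$ in place of $\C$. Define
\[
\Delta=n\mu+\sum_k\lambda_k\tr Q_k-F(Q)+\sum_jc_jD(Y_{[j]}),
\qquad
\Xi_S=I(X_S;Z|V_S)-I(X_S;Y_S|V_S).
\]
Write $I(V_S;U)=I(X_S;U)-I(X_S;U|V_S)$, and express each entropy in
$I(X_S;U)$ as its Gaussian value minus a divergence. Dropping the non-positive
terms $-c_jD(\sqrt s\sum_{k>j}g_kX_k+N')$ gives
\begin{equation}\label{split}
\Phi\le n\mu-\Delta+D(Z)+\sum_jc_j\Xi_{[j]} .
\end{equation}

Work in an orthonormal eigenbasis of $\sum_k\beta_kQ_k$. Let $p^i_k$ be the
$i$th diagonal entry of $Q_k$, and let $\off$ denote the off-diagonal part. The
only negative term of $F$ depends on the diagonals alone. Each other term
increases when off-diagonal entries are removed, by Hadamard's inequality. The
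function $\log\det(I+\cdot)$ is strongly concave on bounded positive
semidefinite matrices, and its gradient at a diagonal matrix is diagonal. Thus
\begin{equation}\label{def}
\sum_jc_jD(Y_{[j]})+\sum_{i=1}^n\varphi(p^i)+\sum_jc_j\|\off Q_{[j]}\|_F^2
\lesssim\Delta .
\end{equation}
In particular $\Delta\ge0$.

\emph{3) The possible gain.} Put $u=1/(4Ks)$ and
$\mathcal E=\sum_kD(X_k+N_u)$. We show that
\begin{equation}\label{gain}
D(Z)\le\mathcal E,\qquad \Xi_S\le K\mathcal E .
\end{equation}
The first bound holds because $Z$ has the law of a linear combination of the
independent vectors $X_k+N_u$ plus further Gaussian noise.

For the second, the inputs are independent given $V_S$, so
\begin{equation}\label{jam}
\Xi_S\le\sum_{k\in S}\big[I(X_k;X_k+N_{1/s}|V_k)-I(X_k;Y_S|V_k)\big].
\end{equation}
Fix $k\in S$. Let $X$ have the law of $X_k$ given a value of $V_k$, and let
$\zeta=N_1+\sum_{l\in S\setminus\{k\}}(X_l+N_u)$ be independent of $X$. Then
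$D(\zeta)\le\mathcal E$. For small $s$, also $\Cov\zeta\preceq aI$ with
$a=1/(2s)$. By \eqref{tal}, $\mathcal W^2(\zeta,\zeta^G)\le2a\mathcal E$.

Let $\pi$ be the law of $X+\zeta$. Applying \eqref{shift} for each value $x$ of
$X$ gives
\[
I(X;X+N_{1/s})\le I(X;X+\zeta^G+N_a)
\le\E_xD(x+\zeta^G+N_a\|\pi*\gamma_a)\le I(X;X+\zeta)+\mathcal E .
\]
Since $X_k+\zeta$ is a noisier version of $Y_S$, each bracket in \eqref{jam} is
at most $\mathcal E$. This proves \eqref{gain}.

\emph{4) The deficit controls the inputs.} Put $\sigma^2=2+K/\lambda_0$, and
define $A_k,\di,\ds$ as in Lemma~\ref{cramer}, with
$L=2/\lambda_0+2\sigma^2$. We show that
\begin{equation}\label{cost}
\ds\lesssim\Delta,\qquad \di\lesssim\Delta/s^2 .
\end{equation}

\emph{4a) Users of small weight.} Let $\theta=\lambda_0/(2K)$, and let $k_0$ be
the largest index with $c_{k_0}\ge\theta$. It exists because $\sum_jc_j=1$. For
$k>k_0$ we have $w_k<\lambda_0/2$, so
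$\partial_kf\le(w_k+s)/2\le\lambda_0/2$. Hence
$\varphi(p)\ge\lambda_0p_k/2$, and \eqref{def} gives
$D(A_k)\le\frac12\tr Q_k\lesssim\Delta$. Therefore
\[
\ds\le D(Y_{[k_0]})+\sum_{k>k_0}D(A_k)\lesssim\Delta .
\]

\emph{4b) Clusters.} Call $j\le k_0$ a \emph{cut} if $j=0$ or
$c_j\ge\omega\theta s^2/(8K)$. In particular $k_0$ is a cut. Consecutive cuts
$j<j'$ define a \emph{cluster} $\mathcal I=\{j+1,\dots,j'\}$. Put
$U=\sum_{k\in\mathcal I}X_k$, so that $Y_{[j']}=Y_{[j]}+U$. By \eqref{def},
\begin{equation}\label{offd}
D(Y_{[j]})+D(Y_{[j']})+\|\off Q_{\mathcal I}\|_F^2\lesssim\Delta/s^2 .
\end{equation}
The triangle inequality gives
\[
\mathcal W(U+Y_{[j]}^G,Y_{[j']}^G)\le
\mathcal W(Y_{[j]}^G,Y_{[j]})+\mathcal W(Y_{[j']},Y_{[j']}^G).
\]
Bound the right side by \eqref{tal}, and apply \eqref{shift} with $a=1$ and
$\nu=\pi$ the law of $Y_{[j']}^G$. Since $\Cov Y_{[j]}+I\preceq\sigma^2I$, we
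obtain
\begin{equation}\label{clus}
D(U+N_{\sigma^2})\le D(U+Y_{[j]}^G+N_1)\lesssim\Delta/s^2 .
\end{equation}

\emph{4c) Overlap within a cluster is costly.} Let $k<l$ lie in $\mathcal I$,
and let $|p|\le K/\lambda_0$. Consider $f$ on the segment
$p+x(\mathbf e_k-\mathbf e_l)$, $-p_k\le x\le p_l$. The indices $k,\dots,l-1$
are not cuts, and $\sum_{i<k}c_i=1-w_k\le1-\theta$. Differentiating \eqref{f}
twice gives
\[
2f''\ge s^2(\beta_k-\beta_l)^2\big[(1+sK/\lambda_0)^{-2}-(1-\theta)\big]
-2\sum_{i=k}^{l-1}c_i\ \ge\ \omega\theta s^2/4 .
\]
Thus $\varphi''\le-\omega\theta s^2/8$ on the segment. Since $\varphi\ge0$ at
both ends,
\begin{equation}\label{over}
p_kp_l\lesssim\varphi(p)/s^2 .
\end{equation}

We now pass to matrices, which need not commute. Let $\Pi$ project onto the
coordinates $i$ with $p_k^i\le p_l^i$, and let $\Pi'=I-\Pi$. Splitting
$Q_k^{1/2}(\Pi+\Pi')Q_l^{1/2}$ gives $\tr(Q_kQ_l)\le2x+2x'$, where
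\[
x=\tr(\Pi Q_k\Pi Q_{\mathcal I}),\qquad x'=\tr(\Pi'Q_l\Pi'Q_{\mathcal I}).
\]
Since $Q_k\preceq Q_{\mathcal I}$, we have $\|\Pi Q_k\Pi\|_F^2\le x$. Separating
the diagonal of $Q_{\mathcal I}$ yields
\[
x\le\sum_{i:\,p_k^i\le p_l^i}p_k^i\,p_{\mathcal I}^i
+\sqrt x\,\|\off Q_{\mathcal I}\|_F .
\]
In this sum $(p_k^i)^2\le p_k^ip_l^i$, so \eqref{over} applies to every product
that occurs. By \eqref{def} and \eqref{offd}, $x\lesssim\Delta/s^2$. The same
argument bounds $x'$, and so
\begin{equation}\label{trace}
\tr(Q_kQ_l)\lesssim\Delta/s^2 .
\end{equation}

\emph{4d) Separating the users of a cluster.} For positive semidefinite
matrices $Q,Q'$,
\[
\log\det(I+Q)+\log\det(I+Q')-\log\det(I+Q+Q')\le\tr(QQ').
\]
To see this, replace $Q$ by $xQ$ and put $H=I+xQ$. The derivative of the left
side in $x$ is
$\tr Q[H^{-1}-(H+Q')^{-1}]\le\tr(QH^{-1}Q'H^{-1})\le\tr(QQ')$.

Independence gives
$I(U;U+N_{\sigma^2})\le\sum_{k\in\mathcal I}I(X_k;A_k)$. Write each term as its
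Gaussian value minus a divergence, and use the matrix inequality repeatedly:
\[
\sum_{k\in\mathcal I}D(A_k)\le D(U+N_{\sigma^2})
+\frac1{2\sigma^4}\sum_{k<l\text{ in }\mathcal I}\tr(Q_kQ_l).
\]
By \eqref{clus} and \eqref{trace}, the right side is $\lesssim\Delta/s^2$.
Summing over the clusters and adding the users of step 4a proves \eqref{cost}.

\emph{5) Comparison.} Apply Lemma~\ref{cramer} with $u=1/(4Ks)$, and then
\eqref{cost}:
\[
\mathcal E\lesssim s^2(\delta\,\di+M\ds)\lesssim(\delta+Ms^2)\Delta .
\]
First choose $\delta$ small, which fixes $M$ and $u_0$. Then choose $s_0$ so
small that $u\ge u_0$ and $(K+1)\mathcal E\le\Delta$ for $s\le s_0$. Neither
choice depends on $n$, $w$ or $\lambda$. Inequalities \eqref{split} and
\eqref{gain} now give $\Phi\le n\mu$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{helper}}
The case $\alpha=0$ is the Gaussian channel capacity bound, so let $\alpha>0$.
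Put $Z=\sqrt\alpha X+X'+N_1$ and
\[
a=\alpha P,\quad r=\alpha(1+P)\le\frac1{20},\quad v=1+P'+a,\quad
\lambda=\frac1{2(1+P)}-\frac{\alpha}{2v}\ge\frac1{3(1+P)} .
\]
Fix $X'$, and let $R_0=\C(P)-\C(a/(1+P'))$. It suffices to show that, for every
square integrable $X$,
\[
\Phi(X):=I(X;X+N_1)-I(X;Z)-\lambda\big(\E|X-\E X|^2-nP\big)\le nR_0 .
\]

As in Appendix B, we may take $X$ to be a centered maximizer on a finite
alphabet. For any $T$ generated from $X$, the chain rule gives
$\Phi\le\E\Phi_T+I(T;X)-\lambda\|\E[X|T]\|^2$. So $X$ is $3(1+P)$-regular, and
$\xi=(X+N_1)/\sqrt{1+P}$ is $5$-regular. Let $d=D(\xi\|\gamma_1)$.

Express each entropy through the divergence from an isotropic Gaussian law. The
terms in $\E|X|^2$ cancel by the choice of $\lambda$, leaving
\[
\Phi=nR_0-d+D(Z\|\gamma_v)-D(X'+N_1\|\gamma_{1+P'})
+\Big(\frac1{2(1+P')}-\frac1{2v}\Big)\big(\E|X'|^2-nP'\big).
\]
The last term is not positive.

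The vector $U=\sqrt\alpha X+N_{1-a}$ has the law of $B_r/\sqrt r$, where $B$ is
the F\"ollmer process of $\xi$. By \eqref{tal} and \eqref{quad},
$\mathcal W^2(U,N_1)\le2e(r)\le28r^2d$. Also $Z$ has the law of $X'+U+N_a$.
Apply \eqref{shift} with $\mu$ and $\nu$ the laws of $X'+U$ and $X'+N_1$, and
with $\pi=\gamma_{1+P'}$:
\[
D(Z\|\gamma_v)-D(X'+N_1\|\gamma_{1+P'})\le\frac{14r^2d}{a}
=\frac{14\alpha(1+P)^2}{P}\,d\le d .
\]
Hence $\Phi\le nR_0$. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{wyner} A. D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech.
J.}, vol. 54, 1975.
\bibitem{lh} S. K. Leung-Yan-Cheong and M. E. Hellman, ``The Gaussian wire-tap
channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 24, 1978.
\bibitem{ty1} E. Tekin and A. Yener, ``The Gaussian multiple access wire-tap
channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, 2008.
\bibitem{ty2} E. Tekin and A. Yener, ``The general Gaussian multiple access and
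two-way wire-tap channels: Achievable rates and cooperative jamming,''
\emph{IEEE Trans. Inf. Theory}, vol. 54, 2008.
\bibitem{bmk} G. Bagherikaram, A. S. Motahari, and A. K. Khandani, ``On the
secure degrees-of-freedom of the multiple-access-channel,'' arXiv:1003.0729.
\bibitem{hy} X. He and A. Yener, ``Providing secrecy with structured codes:
Tools and applications to two-user Gaussian channels,'' arXiv:0907.5388.
\bibitem{xu} J. Xie and S. Ulukus, ``Secure degrees of freedom of one-hop
wireless networks,'' arXiv:1209.5370.
\bibitem{eu} E. Ekrem and S. Ulukus, ``On the secrecy of multiple access
wiretap channel,'' in \emph{Proc. Allerton Conf.}, 2008.
\bibitem{tang} X. Tang, R. Liu, P. Spasojevi\'c, and H. V. Poor, ``Interference
assisted secret communication,'' arXiv:0908.2397.
\bibitem{bsp} P. Babaheidarian, S. Salimi, and P. Papadimitratos, ``Finite-SNR
regime analysis of the Gaussian wiretap multiple-access channel,''
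arXiv:1510.01258.
\bibitem{fw} R. Fritschek and G. Wunder, ``On the Gaussian multiple access
wiretap channel and the Gaussian wiretap channel with a helper: Achievable
schemes and upper bounds,'' arXiv:1712.04274.
\bibitem{ahl} R. Ahlswede, ``An elementary proof of the strong converse theorem
for the multiple-access channel,'' \emph{J. Combin. Inform. System Sci.},
vol. 7, 1982.
\bibitem{gn} Y. Geng and C. Nair, ``The capacity region of the two-receiver
Gaussian vector broadcast channel with private and common messages,''
\emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{bcg} S. G. Bobkov, G. P. Chistyakov, and F. G\"otze, ``Stability of
Cramer's characterization of normal laws in information distances,''
arXiv:1512.03571.
\bibitem{lehec} J. Lehec, ``Representation formula for the entropy and
functional inequalities,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.},
vol. 49, 2013.
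\bibitem{els} R. Eldan, J. Lehec, and Y. Shenfeld, ``Stability of the
logarithmic Sobolev inequality via the F\"ollmer process,'' arXiv:1903.04522.
\bibitem{em} R. Eldan and D. Mikulincer, ``Stability of the Shannon--Stam
inequality via the F\"ollmer process,'' arXiv:1903.07140.
\bibitem{pw} Y. Polyanskiy and Y. Wu, ``Wasserstein continuity of entropy and
outer bounds for interference channels,'' \emph{IEEE Trans. Inf. Theory},
vol. 62, 2016.
\bibitem{az} E. Abbe and L. Zheng, ``A coordinate system for Gaussian
networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, 2012.
\bibitem{tal} M. Talagrand, ``Transportation cost for Gaussian and other
product measures,'' \emph{Geom. Funct. Anal.}, vol. 6, 1996.
\bibitem{gross} L. Gross, ``Logarithmic Sobolev inequalities,'' \emph{Amer. J.
Math.}, vol. 97, 1975.
\bibitem{ac} J. M. Altschuler and S. Chewi, ``Shifted composition I: Harnack
and reverse transport inequalities,'' arXiv:2311.14520.
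\bibitem{ya} M. H. Yassaee and M. R. Aref, ``Multiple access wiretap channels
with strong secrecy,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2010.
\end{thebibliography}
\end{document}
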